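# The Price of Curvature for Analytic Bridge Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear Quadratic – Gaussian Mixture – Path Integral Diffusion (LQ-GM-PID) steers paths with a moving quadratic well and keeps its drift and marginals in closed form. We determine how closely it can imitate the optimal bridge through a curved corridor. The corridor is a smooth arc in $\mathbb R^d$ with running penalty $\frac b2\,\mathrm{dist}^2$, the source is a point, and the target is a Gaussian mixture on the scale of the corridor width. The error is the excess control cost, which equals the relative entropy to the optimal bridge.

As $b\to\infty$, every protocol has error at least $(\sqrt3\,2^{-7/6}\mathcal A-o(1))\,b^{1/6}$, where $\mathcal A=\int\kappa^{1/3}ds$ and $\kappa$ is the curvature of the route. If the route contains a straight stretch, an explicit protocol attains this constant. If it also bends, order $b^{1/6}$ time intervals are necessary and sufficient to reach the optimal order without a base drift. Corridors with no sufficiently flat point give the exponents $1/5$, $1/4$ and $1/3$. An explicit diffusion outside the class, with the same softmax–affine form of drift, has error $O(\log b)$.

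## I. Introduction

A bridge diffusion carries a source to a prescribed target in finite time. In navigation and transition-path problems, the route matters as much as the endpoint. Chertkov [1] introduced LQ-GM-PID to shape routes without learning a score. Its protocol is piecewise constant (PWC) in time and consists of a guide $\nu_t$, a stiffness matrix $\beta_t$ and a linear base drift $\sigma_tx$. The lead demonstration is a curved corridor, and [1] argues that a matrix stiffness and a moving guide can accommodate any corridor geometry. It does not compare the best protocol with the best control.

Our question is: *if the protocol is optimized perfectly, with as many intervals as one likes, how far does it remain from the optimal bridge through a narrow curved corridor?*

We use quadratic control effort, a squared-distance penalty of stiffness $b$, and a target on the scale of the corridor width. For a curved route that contains a straight stretch, the smallest relative entropy to the optimal bridge is asymptotic to

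$$\frac{\sqrt3}{2}\Big(\frac b2\Big)^{1/6}\int_{\text{route}}\kappa^{1/3}\,ds .$$

For a planar route, the integral is the affine arclength. The lower bound holds for every smooth corridor and every base drift.

**Where the loss comes from.** A cloud of paths can save control effort by spreading along the corridor, but only if it bends with the corridor. A Gaussian cloud cannot bend. If it is long, its ends leave the corridor. If it is short, the control must keep compressing it against the noise. The best compromise costs order $(b\kappa^2)^{1/3}$ per unit time. A good protocol therefore waits where the corridor is flat and hurries through the bends. Balancing this running cost against the cost of speed gives the exponent $1/6$.

## II. Related work

**Harmonic bridges.** Bridges with quadratic state cost were solved by Behjoo and Chertkov [2] and by Teter, Wang and Halder [3]. Guided harmonic bridges were proposed as a variational family for corridor navigation in [4], and [1] added matrix stiffness and explicit marginals. The corridor evidence in [1,4] is numerical. We know of no earlier bound on the curvature error of this family.

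**Gaussian approximation of path measures.** Quadratic trial actions are classical in path integration [5]. Pinski, Simpson, Stuart and Weber [6] studied best Gaussian approximations in relative entropy. The closest asymptotic analysis is that of Lu, Stuart and Weber [7], who treat transition paths at low temperature in potentials with nondegenerate critical points. Here the noise is fixed and the potential vanishes on a curve, so the best Gaussian is not obtained by linearization. Gaussian path families also underlie the algorithms of [8,9].

**Mixtures and their Markov projections.** Ganguly, Rapakoulias and Tsiotras [10] compare mixtures of Gaussian bridges with their Markov projections. Huang [11] gives sharp error asymptotics for both, between Gaussian-mixture endpoints and without a state cost. That error comes from the assignment of mass between components. Ours comes from the route and is already present for a single Gaussian target.

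**Borrowed tools.** We use the tubular-coordinate reduction of constrained quantum mechanics [12], the Fisher-information form of the control cost [13,14], and Markov projection [15]. The step from a running cost to a weighted length is the Maupertuis principle, used as in Modica [16]. Affine arclength also governs polygonal approximation of convex curves [17], and Theorem 2 is a dynamic relative of that fact.

## III. Our Contributions

All four results concern the corridor problem of §IV as $b\to\infty$.

1. **A sharp error law (Theorem 1).** We prove the $b^{1/6}$ lower bound for all protocols. We attain its constant when the route has a sufficiently flat point.
2. **The number of intervals (Theorem 2).** For such routes, if they bend, the best error with $K\ge b^{1/8}$ intervals and no base drift has order $b^{1/6}+b^{1/2}/K^2$.
3. **Four exponents (Theorem 3).** For a curved route whose corridor has its flattest point in the interior, that point selects one of $1/3,\,1/4,\,1/5,\,1/6$.
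4. **An explicit way around the bound (Theorem 4).** A softmax–affine drift with $O(b^{1/4+\epsilon})$ components has error $O(\log b)$.

**Scope.** Our objective is path adherence plus control effort, an instance of the template in [1]. It is not the Gaussian-kernel loss used in the experiments of [1], and we make no claim about the numerical values reported there.

## IV. The corridor bridge and its LQ-GM approximations

This section states the results. The proofs are in Apps. A–D.

**The corridor.** Let $d\ge2$. Let $\gamma$ be a $C^\infty$, injective, unit-speed curve in $\mathbb R^d$, defined on a neighborhood of $[s_-,s_+]$, where $s_-<0<L<s_+$. Set

$$\mathcal C=\gamma([s_-,s_+]),\qquad U(x)=\frac b2\,\mathrm{dist}(x,\mathcal C)^2,\qquad \kappa=|\gamma''|,\qquad \mathcal A=\int_0^L\kappa^{1/3}ds .$$

The source is $x_0=\gamma(0)$ and the exit is $x_1=\gamma(L)$. Transverse fluctuations in this potential have size $b^{-1/4}$, and we put the target on that scale. Thus $p^{(\mathrm{tar})}$ is the law of $x_1+b^{-1/4}Y$, where $Y$ is a fixed mixture of $M$ nondegenerate Gaussians.

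Near each of its points, the curve is a graph $z=H(\xi)$ over its tangent line. The *contact order* of the point is the order to which $H$ vanishes at $0$. It is $2$ where $\kappa>0$, $3$ at an ordinary inflection, and infinite on a straight stretch.

**The optimal bridge.** A path law $Q$ on $[0,1]$ is *admissible* if $X_0=x_0$ and $X_1\sim p^{(\mathrm{tar})}$. Let $\mathbb W$ be Wiener measure started at $x_0$. By Föllmer's theorem [13], if $\mathrm{KL}(Q\|\mathbb W)$ is finite, then $dX=u\,dt+dW$ under $Q$ for an adapted drift $u$, and $\mathrm{KL}(Q\|\mathbb W)=\frac12\mathbb E\int|u|^2dt$. The control cost is

$$J(Q)=\mathrm{KL}(Q\|\mathbb W)+\mathbb E_Q\int_0^1U(X_t)\,dt .$$

Let $G$ be the time-one density of Brownian motion from $x_0$ killed at rate $U$, and define

$$\frac{dP^*}{d\mathbb W}=e^{-\int_0^1U(X_t)dt}\;\frac{p^{(\mathrm{tar})}(X_1)}{G(X_1)}. \tag{1}$$

Taking logarithms shows that every admissible $Q$ satisfies

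$$\mathrm{KL}(Q\|P^*)=J(Q)-J^*,\qquad J^*=\int p^{(\mathrm{tar})}\log\frac{p^{(\mathrm{tar})}}{G}. \tag{2}$$

So $P^*$ is optimal, and the excess cost is the relative entropy to it.

**Protocols.** A protocol $\Gamma=(\beta_t,\nu_t,\sigma_t)$ is PWC on an arbitrary grid, with $\beta_t\succ0$. Its LQ-GM-PID law $Q_\Gamma$ is given by Eq. (1) with two changes. The potential becomes $V_t(x)=\frac12(x-\nu_t)^\top\beta_t(x-\nu_t)$, and the reference process becomes $dX=\sigma_tX\,dt+dW$. The cost $J$ counts the base drift as effort. We fix the diffusion coefficient at one, since any other schedule gives a law singular to $P^*$. Define

$$\Delta(b)=\inf_\Gamma\,\mathrm{KL}(Q_\Gamma\|P^*).$$

Let $\Delta_K(b)$ be the same infimum over protocols with $\sigma\equiv0$ and at most $K$ intervals.

**A parabola as an illustration.** Place a Gaussian cloud of longitudinal variance $v$ on the parabola $z=\kappa\xi^2/2$. Holding that variance costs $1/(8v)$ per unit time. The best straight line misses the parabola by $\kappa^2v^2/2$ in mean square. This suggests the running cost

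$$\Phi=\inf_{v>0}\Big(\frac1{8v}+\frac{b\kappa^2v^2}{4}\Big)=\frac38\Big(\frac{b\kappa^2}{2}\Big)^{1/3}. \tag{3}$$

At the best speed, the cost per unit length is $\sqrt{2\Phi}=c_*b^{1/6}\kappa^{1/3}$, where

$$c_*=\sqrt3\,2^{-7/6}\approx0.7715 .$$

**Theorem 1 (error law).**

(a) *If an admissible $Q$ is a mixture of $N$ path laws, each with Gaussian one-time marginals, then*
$$\mathrm{KL}(Q\|P^*)\ge(c_*\mathcal A-o(1))\,b^{1/6}-\log N ,$$
*uniformly in $Q$ and $N$. In particular, $\Delta(b)\ge(c_*\mathcal A-o(1))\,b^{1/6}$.*

(b) *Suppose that some $s_*\in[0,L]$ has contact order at least $6$. If $K/b^{1/6}\to\infty$, then both $\Delta(b)$ and $\Delta_K(b)$ equal $(c_*\mathcal A+o(1))\,b^{1/6}$.*

Below, $\asymp$ means equality up to positive constant factors for large $b$. Constants may depend on the curve, on $d$ and on $Y$.

**Theorem 2 (number of intervals).** *Let $\mathcal A>0$. There is $c>0$ such that $\Delta_K(b)\ge c\min(b^{1/4},\,b^{1/2}K^{-2})$ for all large $b$ and all $K$. If the flatness hypothesis of Theorem 1(b) also holds, then uniformly in $K\ge b^{1/8}$,*
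$$\Delta_K(b)\asymp b^{1/6}+b^{1/2}K^{-2}.$$

**Theorem 3 (the four exponents).** *Let $\mathcal A>0$. Let $q\in\{2,3,4,5\}$ be the largest value of $\min(\text{contact order},5)$ on $[s_-,s_+]$, and suppose that it is attained in $(s_-,s_+)$. Then $\Delta(b)\asymp b^{1/(q+1)}$.*

**Theorem 4 (a softmax–affine diffusion with logarithmic error).** *For every $\epsilon>0$ and all large $b$, there is an explicit admissible Markov diffusion $Q$ with $\mathrm{KL}(Q\|P^*)\le C_\epsilon\log b$. Its marginals are Gaussian mixtures and its drift is a softmax-weighted sum of affine fields, both with $O(b^{1/4+\epsilon})$ components.*

**Size of the gap.** The proofs give $J^*=\frac{d-1}2\sqrt b+O(\log b)$. The leading term is the cost of transverse confinement and does not depend on the shape of the corridor. Good protocols reproduce it, so their relative cost error vanishes. On a curved route, their relative entropy to the optimal bridge still diverges.

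## V. The protocol that attains the bound

**Design rule.** The protocol of Theorem 1(b) has $\sigma\equiv0$. Its guide travels to the flat point, rests there for almost the whole horizon, and then travels to the exit. While it moves, it is a smoothed and discretized version of

$$\beta^{(\perp)}=b,\qquad \beta^{(\parallel)}=\Big(\frac{b\kappa^2}2\Big)^{2/3},\qquad \dot s=\frac{\sqrt3}2\Big(\frac{b\kappa^2}2\Big)^{1/6},\qquad \nu=\gamma+\frac{\gamma''}{4\sqrt{\beta^{(\parallel)}}}.$$

The longitudinal stiffness, held fixed in the experiments of [1], grows here with both curvature and transverse stiffness. The guide sits slightly inside the bend.

**The arch of [1].** That midline is the graph of a constant plus a multiple of $1/(\cosh u+B)$. Here $B=\cosh2.4$, and $u\in[-6,6]$ is an affine function of the abscissa. The second derivative is proportional to $(\cosh^2u-B\cosh u-2)/(\cosh u+B)^3$, which has exactly two zeros, both simple and interior. If the arch is extended slightly by its own formula, Theorem 3 gives $\Delta(b)\asymp b^{1/4}$.

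## VI. Discussion

On a curved route, no amount of protocol optimization removes the error. Under the hypothesis of Theorem 1(b), a base drift cannot even improve its leading constant. A separate protocol for each target mode does not help either, and a random choice among $N$ protocols lowers the bound by only $\log N$.

Theorems 1 and 4 together locate the obstruction. When $\mathcal A>0$, a mixture of Gaussian *path laws* needs $\exp(cb^{1/6})$ components to reach error $O(\log b)$. A diffusion with Gaussian-mixture *marginals* needs only polynomially many, because its paths can pass from one component to another.

We have not determined $\Delta_K$ for $K<b^{1/8}$, the value of a base drift when $K$ is limited, or the constants in Theorem 3. Targets much wider than the corridor and corridors around higher-dimensional surfaces are also outside our results.

## Appendix A: Energy estimates

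Throughout the appendices,
$$\omega=\sqrt b,\qquad n=d-1,\qquad t_0=\frac1{2\omega},$$
and $\omega$ is large. Constants $c,C$ may depend on the fixed data and on fixed parameters such as $\delta$ and $q$. They never depend on $\omega$ or on the protocol. We write $\|\cdot\|$ for the $L^2$ norm of a random variable, $Z$ for a standard Gaussian vector, and $\mathcal I(p)=\int|\nabla\log p|^2p$ for the Fisher information.

### 1. The transverse floor

Choose a parallel normal frame along a slightly longer arc. In a thin open tube containing $\mathcal C$, each point is uniquely $x=\gamma(s)+z$ with $z\perp\gamma'(s)$. We call $s$ the *foot* of $x$. In these coordinates, the Euclidean metric is $\mathcal J^2ds^2+|dz|^2$ with $\mathcal J=1-\gamma''\cdot z$, and $\mathrm{dist}(x,\mathcal C)\ge|z|$.

**Lemma 1.** *There is $C_0\ge0$ such that every density $p$ satisfies*
$$e(p):=\tfrac18\mathcal I(p)+\mathbb E_pU-\tfrac{n\omega}2+C_0\ \ge\ 0 .$$
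*Moreover, $J^*\ge n\omega/2-C$.*

*Proof.* With $f=\sqrt p$, the first two terms equal $\int(\frac12|\nabla f|^2+Uf^2)$. Suppose first that $f$ is supported in the tube, and put $g=\mathcal J^{1/2}f$. Dropping the $s$-derivative and integrating by parts in $z$ gives
$$\int|\nabla f|^2dx\ge\int\Big(|\nabla_zg|^2+\big(\tfrac12\nabla_z^2\log\mathcal J+\tfrac14|\nabla_z\log\mathcal J|^2\big)g^2\Big)ds\,dz ,$$
where $\nabla_z^2$ is the Laplacian. The coefficient of $g^2$ is bounded. The oscillator $-\frac12\nabla_z^2+\frac{\omega^2}2|z|^2$ has ground energy $n\omega/2$, so the energy of $f$ is at least $(n\omega/2-C)\int f^2$.

The same bound holds for $f$ supported outside a fixed neighborhood of $\mathcal C$, where $U\ge c\omega^2$. The general case follows from a fixed partition $\chi_1^2+\chi_2^2=1$ and the identity $|\nabla f|^2=\sum_i|\nabla(\chi_if)|^2-f^2\sum_i|\nabla\chi_i|^2$.

Thus $-\frac12\nabla^2+U\ge n\omega/2-C_0$. Split the killed heat kernel at times $t_0$ and $1-t_0$. Bound the outer factors in $L^2$ by the free kernel, and the middle factor by its operator norm. This gives $G\le C\omega^{d/2}e^{-n\omega/2}$. Since $\int p^{(\mathrm{tar})}\log p^{(\mathrm{tar})}=\frac d2\log\omega+O(1)$, Eq. (2) gives the last claim. ∎

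### 2. Marginal flows and path costs

**Lemma 2.** *For $t\in[t_0,1]$, let $\Xi_t=m_t^\iota+B_t^\iota Z$ have density $p_t$. Here $\iota$ is a finite-valued label independent of $Z$, the coefficients are Lipschitz in $t$, and $B_t^\iota$ is invertible. Suppose that $p_{t_0}=\mathcal N(x_0,t_0I)$. Then a diffusion $Q$ from $x_0$ with softmax–affine drift has these marginals, and*
$$\mathrm{KL}(Q\|\mathbb W)\le\int_{t_0}^1\Big(\tfrac12\mathbb E|\dot\Xi_t|^2+\tfrac18\mathcal I(p_t)\Big)dt+\tfrac12\Big[\int p_t\log p_t\Big]_{t_0}^1 .$$

*Proof.* Let $\mathsf v_t(x)=\mathbb E[\dot\Xi_t\mid\Xi_t=x]$. Use zero drift before $t_0$, and $u=\mathsf v+\frac12\nabla\log p$ afterwards. This drift is a posterior average of affine fields, so it is locally Lipschitz with linear growth and its SDE has a unique solution.

The densities $p_t$ solve its Fokker–Planck equation. A probability solution with integrable drift is the marginal flow of a weak solution of the SDE [18], so $Q$ has marginals $p_t$. Now expand $\frac12\mathbb E|u|^2$, and use $\mathbb E[\mathsf v\cdot\nabla\log p]=\frac d{dt}\int p\log p$ and Jensen's inequality. ∎

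**End layers.** In both applications, $p_{1-t_0}=\mathcal N(x,t_0I)$ for some $x$, and the target is the law of $x+\omega^{-1/2}Y'$ for a fixed Gaussian mixture $Y'$. On $[1-t_0,1]$, we interpolate the component means and covariance square roots linearly. The integrand in Lemma 2 is then $O(\omega)$ on this layer, and the entropy difference is $O(1)$. In both end layers, the mean square distance to the endpoint is $O(1/\omega)$, so the expected potential is $O(\omega)$. The two layers and the entropy term therefore cost $O(1)$ in total.

**Lemma 3.** *If $Q$ has marginals $\mathcal N(m_t,\Sigma_t)$ and finite relative entropy, then*
$$\mathrm{KL}(Q\|\mathbb W)\ge\omega|m_{t_0}-x_0|^2+\int_{t_0}^1\Big(\tfrac12|\dot m|^2+\tfrac18\mathrm{tr}\,\Sigma^{-1}\Big)dt-\omega\,\mathrm{tr}\,\Sigma_1-\frac d2 .$$

*Proof.* We have $\Sigma_t\succ0$ for $t>0$, $\dot m=\mathbb Eu$, and $\dot\Sigma=\mathrm{Cov}(u,X)+\mathrm{Cov}(X,u)+I$. Hence
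$$0\le\mathbb E\big|u-\dot m+\tfrac12\Sigma^{-1}(X-m)\big|^2=\mathbb E|u|^2-|\dot m|^2-\tfrac14\mathrm{tr}\,\Sigma^{-1}+\tfrac12\tfrac{d}{dt}\log\det\Sigma .$$
Integrate half of this over $[t_0,1]$. By data processing, the effort on $[0,t_0]$ is at least $\omega|m_{t_0}-x_0|^2+\frac12\sum_i(a_i-1-\log a_i)$, where the $a_i$ are the eigenvalues of $2\omega\Sigma_{t_0}$. Add the two bounds, and apply $\log a\le a$ to the eigenvalues of $2\omega\Sigma_{t_0}$ and $2\omega\Sigma_1$. ∎

### 3. A Gaussian cloud near the curve

Fix a base point $\gamma(s)$. Write $x-\gamma(s)=\xi\gamma'(s)+z$ with $z\perp\gamma'(s)$, and put $R=|x-\gamma(s)|$. Let $h(\xi)=\sum_{i=2}^kh_i\xi^i$ be the degree-$k$ Taylor polynomial of the local graph $H$, so that $h_2=\gamma''/2$. Define
$$w=z-h(\xi),\qquad \bar h(R)=\sum_{i=2}^k|h_i|R^i .$$

**Lemma 4.** *For all $x\in\mathbb R^d$,*
$$|w|-C\big(|w|\,\bar h(R)+R^{k+1}\big)\le\mathrm{dist}(x,\mathcal C)\le|w|+CR^{k+1}.$$
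*The lower bound is uniform for $s$ in a neighborhood of $[s_-,s_+]$. The upper bound is uniform on compact subsets of $(s_-,s_+)$.*

*Proof.* Both bounds hold with a large $C$ when $R$ exceeds a fixed small constant. For small $R$, the upper bound follows from $\mathrm{dist}\le|z-H(\xi)|$.

For the lower bound, let $D\le\mathrm{dist}(x,\mathcal C)$ be the distance to a slightly longer arc. It is attained at a point $(\xi',H(\xi'))$ with $|\xi'|\le2R$. Put $P=\sup_{|\xi|\le2R}|H'|$. Then
$$|z-H(\xi)|\le|z-H(\xi')|+P|\xi-\xi'|\le D\sqrt{1+P^2}.$$
Since $P\le CR$ and $P\le C(\bar h(R)/R+R^k)$, we have $P^2\le C(\bar h(R)+R^{k+1})$. Finally, $|H-h|\le CR^{k+1}$. ∎

For a Gaussian law $\mathcal N(m,\Sigma)$, regress $z$ on $\xi$:
$$z=a+\theta(\xi-\bar\xi)+\zeta,\qquad \bar\xi=\mathbb E\xi,\qquad v=\mathrm{Var}\,\xi .$$
Here $\zeta$ is centered and independent of $\xi$, with covariance $\Sigma_\zeta$. Block inversion and independence give
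$$\mathrm{tr}\,\Sigma^{-1}\ge\frac1v+\mathrm{tr}\,\Sigma_\zeta^{-1},\qquad \|w\|^2=\mathrm{tr}\,\Sigma_\zeta+\|a+\theta(\xi-\bar\xi)-h(\xi)\|^2. \tag{A1}$$
We also use the following identity and its consequence for the eigenvalues of $\Sigma_\zeta$:
$$\frac1{8v}+\frac{\mu^2v}2=\frac\mu2+\frac{(2\mu v-1)^2}{8v},\qquad \tfrac18\mathrm{tr}\,\Sigma_\zeta^{-1}+\tfrac{\omega^2}2\mathrm{tr}\,\Sigma_\zeta\ge\frac{n\omega}2. \tag{A2}$$

**Lemma 5.** *Fix $q\ge2$ and $\delta>0$. The following hold uniformly over Gaussians $p=\mathcal N(m,\Sigma)$ with $e(p)\le\omega$, as $\omega\to\infty$.*

(a) *$\mathrm{dist}(m,\mathcal C)\to0$ and $\Sigma\to0$.*

(b) *If $\sum_{i=2}^q|h_i|\ge\delta$ at the foot $s$ of $m$, then $e(p)\ge c\,\big(\omega^{2/(q+1)}+\omega^2|m-\gamma(s)|^2\big)$.*

(c) *If $\kappa(s)\ge\delta$ at that foot, then $e(p)\ge(1-o(1))\,\Phi(s)$, with $\Phi$ as in Eq. (3).*

*Proof.* The hypothesis gives $\mathbb E\,\mathrm{dist}^2\le C/\omega$. Since $\mathcal C$ is compact, any sequence of such laws has a subsequence converging to a Gaussian supported in $\mathcal C$. The support of that limit is a bounded affine subspace, hence a point. This proves (a).

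For (b), use the foot as base point and take $k=3q$. Then $\bar\xi=0$, $a=m-\gamma(s)$ and $\ell:=\|R\|\to0$, so also $\|w\|\to0$.

Let $\rho$ be the $L^2$ distance from $h(\xi)$ to the affine functions of $\xi$. This distance is a norm on the span of the powers $2,\dots,k$ of $\xi/\sqrt v$. Equivalence of norms therefore gives
$$\rho\asymp\bar h(\sqrt v)\ge cv^{q/2},\qquad \|h(\xi)\|\le C\rho .$$
By Eq. (A1), $\|w\|^2\ge\mathrm{tr}\,\Sigma_\zeta+|a-\mathbb Eh|^2+\rho^2$. In particular $\rho\le\|w\|$, so $\|z\|\le C\|w\|$ and $\ell\le\sqrt v+C\|w\|$. Consequently
$$\bar h(\ell)\le C(\rho+\|w\|^2),\qquad \ell^q\le C\|w\|,\qquad \ell^{k+1}\le C\|w\|^3 .$$

All moments of a Gaussian polynomial of fixed degree are comparable. Lemma 4 thus yields
$$\|\mathrm{dist}\|\ge\|w\|\big(1-C\rho-C\|w\|^2\big).$$
It follows first that $\|w\|^2\le C/\omega$, and then that $\mathbb EU\ge\frac{\omega^2}2\|w\|^2-C(\omega\rho+1)$.

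Put $E=\frac1{8v}+\frac{\omega^2\rho^2}2$. Since $\rho^2\ge cv^q$, we have $E\ge c\,\omega^{2/(q+1)}\to\infty$. The error $C(\omega\rho+1)$ is $O(\sqrt E)$. Equations (A1) and (A2) now give
$$e(p)\ge(1-o(1))E+\tfrac{\omega^2}2|a-\mathbb Eh|^2 .$$
Together with $|\mathbb Eh|\le C\rho$, this proves (b).

For (c), apply the same bound with $q=2$ and $\delta/2$. Then $\rho=\kappa v/\sqrt2+O(v^{3/2})$ and $v\to0$, so $E\ge(1-o(1))\Phi$. ∎

### 4. Structure of the protocol laws

Conditioned on $X_1=y$, the law $Q_\Gamma$ is a Gaussian bridge reweighted by the exponential of a quadratic functional. It is therefore Gaussian, with mean affine in $y$ and covariance independent of $y$. Hence $Q_\Gamma$ is a mixture of $M$ Gaussian path laws, one for each target component.

Now let $\sigma\equiv0$. Write $|x|_\beta^2=x^\top\beta_tx$ and $[f]^2=\int_0^1(|\dot f|^2+|f|_\beta^2)\,dt$. The conditioned law has precision form $[\cdot]^2$ on $H_0^1$. The mean and covariance of each component therefore satisfy
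$$\ddot m=\beta(m-\nu),\qquad \Sigma_t=\Sigma_t^0+T_t\Sigma_1T_t^\top,\qquad x^\top\Sigma_t^0x=\sup_{f\in H_0^1}\frac{(x\cdot f_t)^2}{[f]^2}. \tag{A3}$$
Here $\ddot T=\beta T$, $T_0=0$ and $T_1=I$. Since $|T_ty|^2$ is convex in $t$, each $T_t$ is a contraction.

The centered process $X-m$ is the protocol law with source, guide and target mean all set to zero. By the argument for Eq. (2), it minimizes the corresponding quadratic control cost among laws with its terminal distribution.

## Appendix B: Proof of Theorem 4

Let $\varrho(u)=\exp(-1/(1-u^2))$ on $(-1,1)$, extended by zero, and let $N_0=\lceil\omega^{1/2+2\epsilon}\rceil$. Draw $\iota\in N_0^{-1}\mathbb Z$ with probability proportional to $\varrho(\iota)$. For $t\in[t_0,1-t_0]$, put $\hat t=\min(t,1-t)$ and
$$\Xi_t=\gamma(s_t(\iota))+\sqrt{t_0}\,Z,\qquad s_t(u)=L\,\frac{t-t_0}{1-2t_0}+l_tu,\qquad l_t=c\big(\sqrt{\hat t}-\sqrt{t_0}\big).$$
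Choose $c$ so small that $s_t(u)$, $|u|\le1$, stays in a fixed compact subset of $(s_-,s_+)$. Append the end layer and apply Lemma 2.

**Kinetic and potential terms.** Direct integration gives $\int\mathbb E|\dot\Xi|^2dt\le C\log\omega$. Given $\iota$, write $\sqrt{t_0}Z=\xi\gamma'+z$ in the frame at $s_t(\iota)$. The variables $\xi$ and $z$ are independent and centered. Lemma 4 with $k=3$ gives $\mathbb E\,\mathrm{dist}^2\le nt_0+C\omega^{-2}$, so $\mathbb EU\le n\omega/4+C$.

**Fisher information.** We have $\nabla\log p_t(\Xi)=-2\omega\,\mathbb E[\xi\gamma'+z\mid\Xi]$, so always $\mathcal I(p_t)\le2d\omega$. We use this bound when $\hat t<4t_0$. Otherwise $l_t\ge c\sqrt{\hat t}/2$, and we split the score as
$$\nabla\log p_t=\mathbb E\Big[-2\omega z+\frac{\varrho'}{l_t\varrho}\gamma'+\gamma''\,\Big|\,\Xi\Big]-\mathsf R,\qquad \mathsf R=\mathbb E[\Psi\mid\Xi],\qquad \Psi=\frac{\varrho'}{l_t\varrho}\gamma'+\gamma''+2\omega\xi\gamma' .$$
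By Jensen's inequality, the first term has mean square at most $2n\omega+C/\hat t$.

The remainder $\mathsf R$ comes from a Riemann sum of a derivative. Let $\phi$ be the density of $\sqrt{t_0}Z$, and set
$$F_x(u)=\varrho(u)\,\gamma'(s_t(u))\,\phi\big(x-\gamma(s_t(u))\big).$$
Then $F_x'=l_t\,\varrho\,\phi\,\Psi$ and $\int F_x'\,du=0$. For every $k\ge2$, Poisson summation gives
$$\Big|N_0^{-1}\sum_\iota F_x'(\iota)\Big|\le C_kN_0^{-k}\int|F_x^{(k+1)}|\,du .$$
Integrating in $x$ gives $\mathbb E|\mathsf R|\le C_k\,l_t^{-1}N_0^{-k}\omega^{(k+1)/2}\le C_k\,\omega^{1-2\epsilon k}$.

Since $\varrho|\varrho'/\varrho|^3$ is bounded, also $\mathbb E|\mathsf R|^3\le\mathbb E|\Psi|^3\le C\omega^{3/2}$. For large $k$, the Cauchy–Schwarz inequality gives $\mathbb E|\mathsf R|^2\le C/\omega$. Hence $\mathcal I(p_t)\le2n\omega+C/\hat t$.

Adding the three terms, we obtain
$$J^*\le J(Q)\le\frac{n\omega}2+C\log\omega. \tag{B1}$$
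Lemma 1 and Eq. (2) complete the proof. ∎

## Appendix C: Lower bounds

### 1. Reduction to the mean path

For a law with Gaussian marginals $p_t=\mathcal N(m_t,\Sigma_t)$ and finite cost, define
$$\mathcal R=\omega|m_{t_0}-x_0|^2+\omega|m_1-x_1|^2+\int_{t_0}^1\Big(\tfrac12|\dot m|^2+e(p_t)\Big)dt .$$
Every term is nonnegative by Lemma 1. Lemma 3 gives $J+\omega\,\mathbb E|X_1-x_1|^2\ge n\omega/2+\mathcal R-C$.

Let $Q=\sum_{i\le N}\pi_iQ_i$ be an admissible mixture of finite cost. Since $Q\ge\pi_iQ_i$, we have $J(Q)\ge\sum_i\pi_iJ(Q_i)-\log N$. Also $\omega\,\mathbb E_Q|X_1-x_1|^2=\mathbb E|Y|^2$. With Eq. (B1), this gives
$$\mathrm{KL}(Q\|P^*)\ge\min_i\mathcal R(Q_i)-\log N-C\log\omega. \tag{C1}$$
For protocol laws $N=M$. It remains to bound $\mathcal R$.

Fix a small $\delta>0$ and suppose that
$$\mathcal R\le\delta\sqrt\omega/2. \tag{C2}$$
Then $m_{t_0}\to x_0$ and $m_1\to x_1$. By Lemma 5(a), $e(p_t)>\omega$ whenever $\mathrm{dist}(m_t,\mathcal C)\ge\delta/2$. Since
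$$\tfrac12|\dot m|^2+e\ge\sqrt{2e}\,|\dot m|, \tag{C3}$$
reaching distance $\delta$ would cost at least $\delta\sqrt{2\omega}/2$, contradicting Eq. (C2).

So the mean stays within $\delta$ of $\mathcal C$. Its foot $s_t$ is absolutely continuous, crosses $[\delta,L-\delta]$, and satisfies $|\dot m|\ge(1-\kappa_{\max}\delta)|\dot s|$.

### 2. Theorem 1(a) and the lower bound in Theorem 3

If Eq. (C2) fails, then $\mathcal R$ is much larger than $\omega^{1/3}=b^{1/6}$. Suppose that it holds. Whenever $\kappa(s_t)\ge\delta$, we have $e(p_t)\ge(1-o(1))\Phi(s_t)$, either by Lemma 5(c) or because $e(p_t)>\omega$. Equation (C3) gives
$$\mathcal R\ge(1-\kappa_{\max}\delta-o(1))\,c_*b^{1/6}\int_{[\delta,L-\delta]\cap\{\kappa\ge\delta\}}\kappa^{1/3}ds .$$
Let $b\to\infty$ and then $\delta\to0$. With Eq. (C1), this proves Theorem 1(a).

In Theorem 3, the lower bound for $q=5$ follows from Theorem 1(a). If $q\le4$, compactness gives a positive lower bound for $\sum_{i=2}^q|h_i|$ on a neighborhood of $[s_-,s_+]$. By Lemma 5(a,b), every Gaussian then has $e(p)\ge c\,\omega^{2/(q+1)}$. Hence $\mathcal R\ge c\,b^{1/(q+1)}$, and Eq. (C1) applies. ∎

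### 3. The lower bound in Theorem 2

Consider one component of a protocol law with $\sigma\equiv0$ and at most $K$ intervals. We may assume Eq. (C2), since otherwise $\mathcal R\ge c\,b^{1/4}$. For small $\delta$, there is a short interval $I\subset[\delta,L-\delta]$ on which $\kappa\ge\delta$.

Take a time interval during which $s_t$ crosses $I$ and stays inside it. The protocol grid cuts it into at most $K$ pieces. Let piece $j$ have duration $\tau$, absolute net foot displacement $L_j$, and contribution $\mathcal R_j$ to the integral in $\mathcal R$. We claim that
$$\mathcal R_j\ge c\min\big(\sqrt\omega\,L_j,\ \omega L_j^3\big). \tag{C4}$$
The kinetic part of $\mathcal R_j$ is always at least $cL_j^2/\tau$. Let $\epsilon>0$ be a small constant, to be chosen in Case 2.

**Case 1: $\tau\le1/(\epsilon\omega)$.** The kinetic bound already gives Eq. (C4).

**Case 2: $\tau>1/(\epsilon\omega)$, and $\beta_j$ has at least two eigenvalues $\le\epsilon^2\omega^2$.** In Eq. (A3), restrict $f$ to be supported in the piece. This bounds $\Sigma_t$ below by the Dirichlet Green matrix of the piece, which is diagonal in the eigenbasis of $\beta_j$. For an eigenvalue $\Omega^2$ and elapsed time $t'$, its entry is
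$$\frac1{\Omega\coth\Omega t'+\Omega\coth\Omega(\tau-t')}\ge\frac1{2\Omega+1/t'+1/(\tau-t')}.$$
On the middle half of the piece, $X_t$ therefore has an independent isotropic planar Gaussian summand of variance $r^2=1/(10\epsilon\omega)$.

The part of $\mathcal C$ in any ball of radius $2r$ lies in an arc of length at most $Cr$. So for $\vartheta\le1$, the $\vartheta r$-neighborhood of $\mathcal C$ covers area at most $C\vartheta r^2$ of any planar disc of radius $r$. A small fixed $\vartheta$ gives $\mathbb E\,\mathrm{dist}^2\ge c'r^2$, with $c'$ independent of $\epsilon$. Choose $\epsilon$ so that this forces $e(p_t)\ge\omega$. Then
$$\mathcal R_j\ge cL_j^2/\tau+\omega\tau/2\ge c\sqrt\omega\,L_j .$$

**Case 3: $\tau>1/(\epsilon\omega)$, and at least $d-1$ eigenvalues exceed $\epsilon^2\omega^2$.** Let $\Lambda$ be the line through $\nu_j$ along an eigenvector of the smallest eigenvalue. Each other eigencoordinate $y$ of $m-\nu_j$ solves $\ddot y=\Omega^2y$, with $\Omega\ge\epsilon\omega$ and $\Omega\tau\ge1$. Expanding $y$ in $\cosh$ and $\sinh$ about the midpoint of the piece gives
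$$\int\dot y^2\ge\frac{\sinh\Omega\tau-\Omega\tau}{\sinh\Omega\tau+\Omega\tau}\,\Omega^2\int y^2\ge c\,\omega^2\int y^2 .$$
Thus the kinetic energy controls $\omega^2\int\mathrm{dist}(m,\Lambda)^2dt$. Lemma 5(b) gives $e(p_t)\ge c\min(\omega,\,\omega^2|m_t-\gamma(s_t)|^2)$.

Put $D(s)=\mathrm{dist}(\gamma(s),\Lambda)$. Combining the two bounds,
$$\mathcal R_j\ge c\int\big(\dot s^2+\min(\omega,\omega^2D(s_t)^2)\big)dt\ge c\int\min\big(\sqrt\omega,\ \omega D(s)\big)\,ds ,$$
where the last integral runs over an arc of length $L_j$.

Let $l=L_j/3$. The triangle with vertices $\gamma(s),\gamma(s+l),\gamma(s+2l)$ has area $\frac12\kappa l^3+O(l^4)\ge cl^3$ and diameter at most $2l$. One of its vertices is therefore at distance at least $cl^2$ from $\Lambda$. Letting $s$ range over the first third of the arc shows that $D\ge cl^2$ on a set of length at least $l$. This proves Eq. (C4).

**Summation.** The pieces with $L_j\ge|I|/(2K)$ have total displacement at least $|I|/2$. Summing Eq. (C4) over them gives $\mathcal R\ge c\min(\sqrt\omega,\ \omega/K^2)$. Apply Eq. (C1). Its logarithmic term can be absorbed because $\Delta_K\ge cb^{1/6}$ by Theorem 1(a). This proves both lower bounds in Theorem 2. ∎

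## Appendix D: Upper bounds

One construction gives all three upper bounds.

**Proposition.** *Let $s_*\in(s_-,s_+)$ have contact order at least $q$, where $2\le q<\infty$. Put $\mathcal A_*=|\int_0^{s_*}\kappa^{1/3}|+|\int_{s_*}^L\kappa^{1/3}|$, and fix $\delta>0$. Let $\omega$ be large and*
$$\omega^{-1/12}\le\eta\le1,\qquad \omega^{-1/3}\le\lambda\le3\min\big(\omega^{-1/4},\omega^{-1/(q+1)}\big).$$
*Then some protocol with $\sigma\equiv0$ and at most $3/(\eta\lambda)$ intervals satisfies*
$$\mathrm{KL}(Q_\Gamma\|P^*)\le(c_*\mathcal A_*+\delta+C\eta)\,\omega\lambda^2+C\omega^{2/(q+1)},$$
*with $C$ independent of $\omega$, $\eta$ and $\lambda$.*

The upper bounds follow from these choices:

- **Theorem 1(b):** take $q=6$, $\lambda=\omega^{-1/3}$ and $\eta=\max(\omega^{-1/12},3\omega^{1/3}/K)\to0$. Here $\mathcal A_*=\mathcal A$, and $\delta$ is arbitrary.
- **Theorem 2:** take $q=6$, $\eta=1$ and $\lambda=\max(\omega^{-1/3},3/K)$.
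- **Theorem 3:** take its value of $q$, with $\eta=1$ and $\lambda=\omega^{-1/3}$.

We now prove the proposition.

### 1. The protocol

Choose a smooth $g>0$ with $2g^3\ge\kappa^2$, and a smooth path $\varphi:[0,\Theta]\to(s_-,s_+)$ from $0$ to $L$. Require that $\varphi(\tau_*)=s_*$ and $\varphi'(\tau_*)=0$ at an interior time $\tau_*$, and that
$$\int_0^\Theta\Big(\tfrac12\varphi'^2+\tfrac38g(\varphi)\Big)d\tau\le c_*\mathcal A_*+\delta. \tag{D1}$$
To obtain them, take $g$ close to $(\kappa^2/2)^{1/3}$, travel through $s_*$ at speed $\sqrt{3g}/2$, insert a short stop there, and smooth.

Put $S=\omega\lambda^2$. Let $s_t=\varphi(St)$ until time $\tau_*/S$. Let $s_t=\varphi(\Theta-S(1-t))$ during the last $(\Theta-\tau_*)/S$ units of time, and $s_t=s_*$ in between. We call the outer phases the *runs* and the middle phase the *rest*.

Cut each run into $\lceil1/(\eta\lambda)\rceil$ equal intervals, and keep the rest as one interval. Let $s_j$ be the value of $s_t$ at the start of interval $j$, so that $|s_t-s_j|\le C\eta\lambda$ on it. Set
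$$\mu(s)=\omega\lambda g(s),\qquad \mu_*=\omega^{2/(q+1)},\qquad \bar\gamma(s)=\gamma(s)+\frac{\gamma''(s)}{4\mu(s)}.$$
Take $\mu_j=\mu(s_j)$ on the runs and $\mu_j=\mu_*$ at rest. With $\Pi_s=\gamma'(s)\gamma'(s)^\top$, define
$$\beta_j=\mu_j^2\,\Pi_{s_j}+\omega^2(I-\Pi_{s_j}),\qquad \nu_j=\bar\gamma(s_j).$$

The runs last $\Theta/S$ in total, and $\mu_j\asymp\omega\lambda$ on them. We use the following relations repeatedly:
$$\lambda^{-2}\le\omega\lambda\le S^2\le81\omega,\qquad \lambda\le\eta,\qquad \omega^{-1/2}\le\eta\lambda,\qquad \eta^2S\ge\omega^{1/6}.$$
Since $J$ is convex, it suffices to bound $J(Q)$ for each Gaussian component $Q$ of $Q_\Gamma$.

### 2. The mean

Let $r_t=\bar\gamma(s_t)$, which is $C^1$, and let $y=m-r$. By Eq. (A3),
$$\ddot y=\beta y+f,\qquad f=\beta(r-\nu)-\ddot r,\qquad |y_0|+|y_1|\le C\omega^{-1/2}.$$
At rest, $f=0$. On the runs, $r-\nu$ has tangential part $O(\eta\lambda)$ and normal part $O(\eta\lambda^2)$, while $|\ddot r|\le CS^2$. Hence $|r-\nu|_\beta^2$ and $|f|^2_{\beta^{-1}}$ are both $O(\eta^2S^2)$ there.

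We have $(|y|^2)''\ge|y|_\beta^2-|f|^2_{\beta^{-1}}$. So $|y|^2$ is convex wherever $|y|$ exceeds a sufficiently large multiple of $\eta\lambda$. The endpoint bounds then give $|y|\le C\eta\lambda$ throughout.

Next, let $y^\circ$ have the same endpoint values as $y$, be linear on the two end intervals of length $t_0$, and vanish between them. Then $[y^\circ]\le C$. Testing the equation against $y-y^\circ$ gives
$$[y-y^\circ]\le[y^\circ]+\Big(\int|f|^2_{\beta^{-1}}\Big)^{1/2}.$$
Thus $[y]^2\le C\eta^2S$. Since $|\dot r|=(1+O(\lambda^2))|\dot s|$, we conclude that
$$|m-\nu|\le C\eta\lambda,\qquad \int|m-\nu|_\beta^2\le C\eta^2S,\qquad \tfrac12\int|\dot m|^2\le\frac S2\int\varphi'^2+C\eta S. \tag{D2}$$

### 3. The covariance

On an interval of length at least $1/\mu$, every $f\in H^1$ satisfies $|f_t|^2\le\frac2\mu\int(|\dot f|^2+\mu^2|f|^2)$. Apply this on each of the three phases, with the smallest $\mu_j$ of that phase. Equation (A3) gives
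$$\mathrm{tr}\,\Sigma_t\le C/\mu_j. \tag{D3}$$

For a sharper estimate, let $F$ be the control effort of the centered process plus $\frac12\int_0^1\mathrm{tr}(\beta\Sigma)\,dt$. Define the defect
$$\mathcal D(\Sigma)=\tfrac18\mathrm{tr}\,\Sigma^{-1}+\tfrac12\mathrm{tr}(\beta_j\Sigma)-\tfrac12(n\omega+\mu_j).$$
By App. A.4, $F$ is at most the quadratic cost of any competitor. We build one with Lemma 2.

Let $v^0_t=1/(2\mu(s_t))$ on the runs and $v_t^0=1/(2\mu_*)$ at rest. This function is $1$-Lipschitz on each phase. Let $\bar v$ be the largest $1$-Lipschitz function on $[t_0,1-t_0]$ that lies below $v^0$ and equals $t_0$ at both ends.

Call the set $\{\bar v<v^0\}$ the *ramps*. On the ramps, $\bar v$ is at least $t_0$ plus the distance to the nearest end or phase boundary. Hence $\int_{\rm ramps}dt/\bar v\le C\log\omega$.

Take $\Xi_t=B_tZ$ with $B_t=\sqrt{\bar v_t}\,\Pi_{s_t}+\sqrt{t_0}\,(I-\Pi_{s_t})$, and append the end layer. Let $\vartheta=O(\eta\lambda)$ be the angle between the tangents at $s_t$ and $s_j$. Then
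$$\mathbb E|\dot\Xi|^2\le\frac{\dot{\bar v}^2}{4\bar v}+C\bar v\dot s^2,\qquad \mathcal D(B_t^2)=\frac{(2\mu_j\bar v-1)^2}{8\bar v}+\tfrac12(\omega^2-\mu_j^2)(\bar v-t_0)\sin^2\vartheta .$$
Apart from $O(1/\bar v)$ on the ramps, both quantities vanish at rest and are $O(\eta^2S^2)$ on the runs. Therefore
$$F\le\tfrac12\int_{t_0}^1(n\omega+\mu_j)\,dt+C\eta^2S. \tag{D4}$$

Lemma 3, applied to the centered process, gives the opposite bound
$$F\ge\int_{t_0}^1\Big(\tfrac12(n\omega+\mu_j)+\mathcal D(\Sigma_t)\Big)dt-C .$$
Put $\mathcal H_t=\mathcal D(\Sigma_t)+|m_t-\nu_t|_\beta^2$. The last two bounds and Eq. (D2) give
$$\int_{t_0}^1\mathcal H_t\,dt\le C\eta^2S. \tag{D5}$$

From now on, use the frame at $s_j$, and put $\chi=2\mu_jv-1$. Equations (A1) and (A2) give
$$\mathcal D(\Sigma_t)\ge\frac{\chi^2}{8v}+\frac{\omega^2}2|\theta|^2v,\qquad \omega^2\,\mathrm{tr}\,\Sigma_\zeta\le2\mathcal D(\Sigma_t)+d\omega. \tag{D6}$$

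### 4. The corridor cost

Splitting the drift into its mean and its centered part gives
$$J(Q)=\tfrac12\int|\dot m|^2+F+\int\big(\mathbb EU-\tfrac12\mathrm{tr}(\beta\Sigma)\big)dt .$$
For $t\le t_0$, Eq. (A3) gives $\mathrm{tr}\,\Sigma_t\le C/\omega$, and $|y_t|^2\le2|y_0|^2+2t_0[y]^2$. Since $\mathrm{dist}(X,\mathcal C)\le|X-m|+|y|+C\lambda^2$, this initial layer contributes at most $C\eta^2S$ to the last integral. Equations (D2) and (D4) then give
$$J(Q)\le\frac{n\omega}2+\frac S2\int\varphi'^2+C\eta S+\int_{t_0}^1\mathcal M_t\,dt,\qquad \mathcal M_t=\mathbb EU-\tfrac12\mathrm{tr}(\beta\Sigma)+\frac{\mu_j}2. \tag{D7}$$
To estimate $\mathcal M$, we use $\mathrm{tr}(\beta\Sigma)\ge\omega^2\mathrm{tr}\,\Sigma_\zeta+\mu_j^2v$. The first term cancels the large transverse part of $\mathbb EU$.

**On the runs.** Take $k=2$ in Lemma 4. By Eq. (A1),
$$\|w\|^2=\mathrm{tr}\,\Sigma_\zeta+\tfrac12\kappa^2v^2+\big|a-\tfrac12(v+\bar\xi^2)\gamma''\big|^2+|\theta-\bar\xi\gamma''|^2v .$$
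Here $|\bar\xi|\le C\eta\lambda$, and $a-\gamma''/(4\mu_j)$ is the normal part of $m-\nu$. Equations (D3) and (D6) give $|\chi|\le C$ and $\mu_j\chi^2\le C\mathcal H$. Also $\omega^2/\mu_j^2\le C\mu_j$.

It follows that the last two terms, multiplied by $\omega^2$, are $O(\mathcal H+\eta^2S^2)$. In particular, $\omega^2\|w\|^2\le C(\omega+\mathcal H)$.

Since $\|R^3\|\le C\lambda^3$, Lemma 4 gives
$$\mathbb EU-\tfrac{\omega^2}2\|w\|^2\le C\big(\omega\lambda^3\sqrt{\omega+\mathcal H}+\omega^2\lambda^6\big)\le C(\mathcal H+\eta S^2),$$
where we used $\omega^{3/2}\lambda^3=S^{3/2}\le\eta S^2$. Consequently
$$\mathcal M\le\frac{\mu_j}4(1-\chi)+\frac{\omega^2\kappa^2}{16\mu_j^2}(1+\chi)^2+C(\mathcal H+\eta S^2).$$
At $\chi=0$, the first two terms sum to at most $g(s_j)\big(\frac{\omega\lambda}4+\frac1{8\lambda^2}\big)\le\frac38S^2g(s_j)$. The correction is $O(\mu_j|\chi|)$, and $\mu_j|\chi|\le\eta\mu_j+\mu_j\chi^2/\eta$. Hence
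$$\mathcal M_t\le\tfrac38S^2g(s_t)+C\big(\mathcal H_t/\eta+\eta S^2\big). \tag{D8}$$

**At rest.** Take $k=2q+1$. Equations (D2) and (D3), together with the upper bound on $\lambda$, give $\mathbb ER^2\le C/\mu_*$. The polynomial $h$ has no term of degree below $q$, so
$$\omega^2\|h(\xi)\|^2\le C\omega^2\mu_*^{-q}=C\mu_* .$$
The offset $\nu-\gamma(s_*)$ vanishes if $q\ge3$ and is $O(\omega^{-2/3})$ if $q=2$. In both cases, $\omega^2|a|^2\le C(\mathcal H+\mu_*)$.

Finally, $\|R^{k+1}\|\le C\omega^{-2}$ and $\|w\|\le C$, so the remainder in Lemma 4 adds $O(1)$ to $\mathbb EU$. Equations (A1) and (D6) give
$$\mathcal M_t\le C(\mu_*+\mathcal H_t). \tag{D9}$$

**Conclusion.** Insert Eqs. (D8) and (D9) into Eq. (D7), and use Eqs. (D1) and (D5). The result is
$$J(Q)\le\frac{n\omega}2+(c_*\mathcal A_*+\delta+C\eta)S+C\mu_* .$$
Subtracting $J^*\ge n\omega/2-C$ proves the proposition, and completes the proofs of Theorems 1–3. ∎
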